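# Derivative-Free Descent for Nonsmooth Complementarity Problems with Uniform P-Functions: Linear Convergence and Its Exact Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider complementarity problems in $\Re^n$ defined by a uniform P-function that need not be monotone or differentiable. Given a bound on the norm of the solution, a derivative-free descent method for the implicit Lagrangian converges globally at a linear rate whenever the function is Lipschitz continuous. For fixed $n$, it spends asymptotically $O(\log^{n-1}\kappa)$ function values per digit of accuracy, where $\kappa$ is the condition number. For Hölder continuous functions with exponent below one, its error after $N$ evaluations is $\exp(-\Omega(N^{1/n}))$. We prove that, in every fixed dimension, both orders are optimal among deterministic methods. If $n\ge2$, no such method guarantees a linear rate under any modulus of continuity weaker than Lipschitz. For Lipschitz functions with known constants, a second method needs $2^{O(\sqrt\kappa)}$ evaluations per digit, independently of $n$.

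**Keywords:** complementarity problems, implicit Lagrangian, uniform P-functions, derivative-free methods, linear convergence, lower bounds

## 1. Introduction

Given a continuous map $F:\Re^n\to\Re^n$, the nonlinear complementarity problem NCP($F$) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad\langle x,F(x)\rangle=0.$$

Derivative-free descent methods solve this problem by decreasing a merit function, using values of $F$ only. A standard merit function is the *implicit Lagrangian* of Mangasarian and Solodov [11],

$$M_\alpha(x):=\langle x,F(x)\rangle+\frac1{2\alpha}\Big(\|(x-\alpha F(x))_+\|_2^2-\|x\|_2^2+\|(F(x)-\alpha x)_+\|_2^2-\|F(x)\|_2^2\Big),$$

where $\alpha>1$. It is comparable to the square of the natural residual $r(x):=\min\{x,F(x)\}$. Here and below, $\|\cdot\|$ without a subscript is the **maximum norm**.

**THEOREM 1** (See [11, 9]) *For all $x\in\Re^n$,*

$$\alpha^{-1}(\alpha-1)\|r(x)\|^2\le M_\alpha(x)\le n(\alpha-1)\|r(x)\|^2 .$$

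In [12], Mangasarian and Solodov proved that a linesearch along the direction of [20] drives $M_\alpha$ to zero Q-linearly, and the iterates to the solution R-linearly. They assumed that $F$ is strongly monotone and that $F$ and $\nabla F$ are Lipschitz continuous on a bounded set. They asked whether strong monotonicity can be relaxed to the *uniform P-property*: for some modulus $\mu>0$,

$$\max_{1\le j\le n}(x_j-y_j)(F_j(x)-F_j(y))\ge\mu\|x-y\|^2\qquad\forall\,x,y\in\Re^n.\tag{1}$$

For their algorithm it cannot. Take the uniform P-function

$$F(x)=\begin{pmatrix}1&-3\\0&1\end{pmatrix}(x-\mathbf 1),$$

where $\mathbf 1$ is the vector of ones. Near the solution $\mathbf 1$, the function $M_\alpha$ is a positive multiple of $\|F\|_2^2$, and the direction of [12] is a positive multiple of $-F(x)$. If $F(x)=s\mathbf 1$ with $s\neq0$ small, then $\|F(x-\tau F(x))\|_2^2=s^2(2+2\tau+5\tau^2)$, so every trial step increases $M_\alpha$.

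In this paper we show that other derivative-free descent methods do converge linearly under (1), with no differentiability assumption, and we determine how much regularity this requires. Let $N$ count evaluations of $F$, and suppose a bound on the norm of the solution is given.

1. If $F$ is Lipschitz continuous with constant $L$, and $\kappa=L/\mu$, then for fixed $n$ the error of Algorithm 1 decays like $\exp(-\Omega(N/\log^{n-1}\kappa))$. If $F$ is Hölder continuous, it decays like $\exp(-\Omega(N^{1/n}))$ (Theorem 3).
2. If $F$ is Lipschitz continuous and $L,\mu$ are known, Algorithm 2 has a linear rate that depends on $\kappa$ but not on $n$ (Theorem 4).
3. In each dimension, both orders in item 1 are optimal among deterministic methods. For $n\ge2$, no such method guarantees a linear rate under a modulus of continuity weaker than Lipschitz (Theorem 5).

The last fact has no counterpart for strongly monotone problems, where the ellipsoid method has a geometric rate without a Lipschitz assumption [10].

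Linear rates for other derivative-free descent methods were obtained in [19, 1], still for smooth monotone maps. A convergence result for nonsmooth maps appears in [17]. Under (1), the continuation methods of [7, 18] converge superlinearly or globally linearly, but they use Jacobians. We know of no published linear rate for general nonsmooth uniform P-functions.

Our tools have the following antecedents. Nested bisection is a known technique for fixed point problems [16, 4]; we add restarts and an adaptive precision. Algorithm 2 applies nested parameter continuation, which Gaponenko [6] used for monotone equations, to Robinson's normal map [15]. The idea of hiding a solution on an unknown curve comes from the two-dimensional lower bound for Tarski fixed points in [2]; see [8] for recent lower bounds for that problem. For Tarski fixed points, nested bisection is not optimal in dimension three [5]. We show that for uniform P-functions it is optimal in every fixed dimension.

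We need the following standard facts (cf. [13, 3]).

**THEOREM 2** *Let $F$ be continuous and satisfy (1). Then NCP($F$) has a unique solution $x^*$, and $\|x^*\|\le\|F(0)\|/\mu$. With $\Delta(x):=\max\{\|x-x^*\|,\|F(x)-F(x^*)\|\}$,*

$$\mu\|x-x^*\|^2\le\|r(x)\|\,\Delta(x),\qquad\|r(x)\|\le\Delta(x).\tag{2}$$

**Proof:** Existence and uniqueness are due to Moré [14]. The bound on $x^*$ follows from (1) for the pair $x^*,0$, since $x_j^*F_j(x^*)=0$. The second inequality in (2) holds because $r(x^*)=0$.

For the first, let $x\ne x^*$ and let $j$ attain the maximum in (1) for the pair $x,x^*$. The numbers $x_j-x_j^*$ and $F_j(x)-F_j(x^*)$ have the same sign. Hence $|r_j(x)|=|r_j(x)-r_j(x^*)|$ is at least the smaller of their absolute values. The larger is at most $\Delta(x)$. □

Logarithms are to base 2. The letter $C$ denotes positive constants that may change from line to line. For $z\in\Re^n$ we write $z_{>j}:=(z_{j+1},\dots,z_n)$.

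## 2. Descent Methods and Their Convergence

Throughout this section, $F$ is continuous and satisfies (1). We fix a number $R\ge\|x^*\|$ and put $X:=[0,R]^n$. By Theorem 2, any positive lower bound on $\mu$ provides such an $R$. All evaluations of $F$ take place in $X$.

The rates are proved under the condition

$$\|F(x)-F(y)\|\le L\|x-y\|^\theta\qquad\forall\,x,y\in X,\tag{3}$$

where $\theta\in(0,1]$. Decreasing $\mu$ and increasing $L$ if necessary, we take $\mu\le1$ and $L\ge2$, and set $\kappa:=L/\mu$. When $\theta=1$, (2) gives

$$\kappa^{-1}\|x-x^*\|\le\|r(x)\|\le\kappa\|x-x^*\|\qquad\forall\,x\in X.\tag{4}$$

We first describe *nested bisection with $s$ steps* on a box $B=\prod_j[l_j,u_j]\subseteq X$. For $0\le k\le n$ and $t\in\prod_{j>k}[l_j,u_j]$, the procedure $\mathrm{Bis}_k(t)$ returns a point $y\in B$ with $y_{>k}=t$, together with $F(y)$.

- $\mathrm{Bis}_0(t)$ evaluates $F$ at $y=t$.
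- For $k\ge1$, $\mathrm{Bis}_k(t)$ sets $[a,b]:=[l_k,u_k]$ and repeats the following $s$ times. Put $\tau:=(a+b)/2$ and $y:=\mathrm{Bis}_{k-1}(\tau,t)$; set $b:=\tau$ if $F_k(y)>0$, and $a:=\tau$ otherwise. It returns the last $y$.

The call $\mathrm{Bis}_n$ uses $s^n$ evaluations.

**LEMMA 1** *Suppose $x^*\in B$. Let $h:=2^{-s}\max_j(u_j-l_j)$, and let $y$ be the output of $\mathrm{Bis}_n$.*

1. *For fixed $B$, $y\to x^*$ as $s\to\infty$.*
2. *If (3) holds with $\theta=1$, then $\|y-x^*\|\le\kappa^{3n}h$.*
3. *If (3) holds and $h\le1$, then $\|y-x^*\|\le Ch^{(\theta/2)^n}$, with $C=C(n,\kappa,\theta)$.*

**Proof:** Let $\omega$ be the modulus of continuity of $F$ on $X$. Let $p^k(t)$ be the point $p\in B$ with $p_{>k}=t$ and

$$(\xi-p_j)F_j(p)\ge0\qquad\forall\,\xi\in[l_j,u_j],\ j\le k.\tag{5}$$

It exists by Brouwer's theorem. If two points $p,p'$ satisfy the $j$-th condition in (5), then $(p_j-p_j')(F_j(p)-F_j(p'))\le0$. By (1), $p^k(t)$ is therefore unique, and $p^n=x^*$. Put

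$$e_k:=\sup_t\|\mathrm{Bis}_k(t)-p^k(t)\|,$$

so that $e_0=0$.

Fix $k\ge1$ and $t$, and write $p(\tau):=p^{k-1}(\tau,t)$. Then $p^k(t)=p(\tau^*)$ for some $\tau^*$. For the pair $p(\tau),p(\tau^*)$, only the $k$-th product in (1) can be positive. Hence

$$(\tau-\tau^*)\big(F_k(p(\tau))-F_k(p(\tau^*))\big)\ge\mu\|p(\tau)-p(\tau^*)\|^2\ge\mu(\tau-\tau^*)^2.\tag{6}$$

By (5), $(\tau-\tau^*)F_k(p(\tau^*))\ge0$, and so $(\tau-\tau^*)F_k(p(\tau))\ge\mu(\tau-\tau^*)^2$.

The value tested by the procedure differs from $F_k(p(\tau))$ by at most $\omega(e_{k-1})$. It therefore has the sign of $\tau-\tau^*$ whenever $|\tau-\tau^*|>\delta:=\omega(e_{k-1})/\mu$. Consequently $a\le\tau^*+\delta$ and $b\ge\tau^*-\delta$ at all times.

The last $\tau$ is an endpoint of the final interval, so $|\tau-\tau^*|\le h+\delta$. The error of $\mathrm{Bis}_k(t)$ is at most $e_{k-1}+D$, where $D:=\|p(\tau)-p(\tau^*)\|$. By (6),

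$$\mu D^2\le\big(h+\omega(e_{k-1})/\mu\big)\,\omega(D).$$

Since $\omega$ is bounded, the first assertion follows by induction on $k$. Under (3) we obtain

$$e_k\le e_{k-1}+\big(\kappa h+\kappa^2e_{k-1}^\theta\big)^{1/(2-\theta)}.$$

This gives the third assertion by induction. It also gives the second, because $1+\kappa+\kappa^2\le\kappa^3$ for $\kappa\ge2$. □

Our first method restarts nested bisection on boxes that shrink with the residual.

**ALGORITHM 1** *Choose $x^0\in X$ and set $m:=1$. Given $x^i$, stop if $M_\alpha(x^i)=0$. Otherwise perform the following trial.*

1. *Compute $y$ by nested bisection with $3m$ steps on*
$$B:=\{x\in X\mid\|x-x^i\|\le2^m\|r(x^i)\|\}.$$
2. *If $M_\alpha(y)>4^{-m}M_\alpha(x^i)$, replace $m$ by $2m$.*
3. *If $M_\alpha(y)\le M_\alpha(x^i)/4$, set $x^{i+1}:=y$. Otherwise make another trial at $x^i$.*

The value of $m$ is carried over from one iteration to the next. Apart from the choice of $R$, the algorithm needs no information about $\mu$, $L$ or $\theta$.

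The decrease of $M_\alpha$ is enforced by Step 3, so the substance of the next theorem lies in the evaluation counts. We write $x(N)$ for the current iterate after $N$ evaluations.

**THEOREM 3** *Let $F$ be a continuous uniform P-function, and let $x^*,x^0\in X$. Each iteration of Algorithm 1 is finite. Unless the algorithm stops at $x^*$, the sequence $\{M_\alpha(x^i)\}$ converges to zero Q-linearly and $\{x^i\}$ converges to $x^*$ R-linearly. Moreover:*

1. *If $F$ is Lipschitz continuous on $X$, there is $C=C(n,\alpha)$ such that each iteration uses at most $C\log^n\kappa$ evaluations, and*
$$\|x(N)-x^*\|\le\kappa^C\exp\Big(-\frac{N}{C\log^{n-1}\kappa}\Big)\|x^0-x^*\|.\tag{7}$$
2. *If (3) holds with $\theta<1$, there is $C$, depending on $n,\alpha,\theta,L,\mu,R$, such that*
$$\|x(N)-x^*\|\le C\exp(-N^{1/n}/C).\tag{8}$$

**Proof:** A trial rejected in Step 3 doubles $m$. For large $m$ we have $B=X$, and $M_\alpha(y)\to0$ by Lemma 1. Thus each iteration is finite, and $M_\alpha(x^{i+1})\le M_\alpha(x^i)/4$. As $\Delta$ is bounded on $X$, Theorems 1 and 2 give

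$$\|x-x^*\|^4\le CM_\alpha(x)\qquad\forall\,x\in X.\tag{9}$$

This proves R-linear convergence of $\{x^i\}$.

Next we count evaluations. Suppose that $M_\alpha(x(N))>0$ and that all trials begun within the first $N$ evaluations have $m\le2\bar m$, where $\bar m\ge1$.

The completed trials that double $m$ use distinct powers of two, so together they cost at most $2(6\bar m)^n$. Any other completed trial costs at most $3m(6\bar m)^{n-1}$ and decreases $\log M_\alpha$ by at least $2m$. Allowing for the evaluation at $x^0$ and one unfinished trial, we get

$$N\le4(6\bar m)^n+2(6\bar m)^{n-1}\log\frac{M_\alpha(x^0)}{M_\alpha(x(N))}.\tag{10}$$

Let $\theta=1$ and put $\bar m:=\log(2\sqrt{\alpha n}\,\kappa^{3n+1})\le C\log\kappa$. In a trial with $m\ge\bar m$, (4) shows that $x^*\in B$. Also $h\le2\cdot4^{-m}\|r(x^i)\|$. By Lemma 1, (4) and Theorem 1,

$$\frac{M_\alpha(y)}{M_\alpha(x^i)}\le\alpha n\frac{\|r(y)\|^2}{\|r(x^i)\|^2}\le4\alpha n\kappa^{6n+2}16^{-m}\le4^{-m}.$$

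Such a trial does not double $m$, so $m\le2\bar m$ always. The trials of one iteration have distinct values of $m$, and hence cost at most $2(6\bar m)^n$ in total. Solving (10) for $M_\alpha(x(N))$ and applying Theorem 1 and (4) yields (7).

Now let $\theta<1$, and suppose $M_\alpha(x(N))>\varepsilon$, where $\varepsilon\in(0,1/2)$. Every iterate so far satisfies

$$\|r(x^i)\|^2\ge\frac{\varepsilon}{n(\alpha-1)}.$$

Take $\bar m:=C\log(1/\varepsilon)$ with $C$ large. In a trial with $m\ge\bar m$ we then have $B=X$ and $h=8^{-m}R\le1$. Lemma 1, (2) and (3) give $M_\alpha(y)\le\varepsilon/4$, so $y$ would be accepted.

No such trial has therefore been completed, and all trials begun have $m\le2\bar m$. By (10), $N\le C\log^n(1/\varepsilon)$. Together with (9), this proves (8). □

The constants in Theorem 3 grow quickly with $n$. For large problems we give a second method, which assumes that (3) holds with $\theta=1$ and that $L$ and $\mu$ are known.

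Let $\Pi$ be the projection onto $X$, and define

$$G(z):=L^{-1}F(\Pi z)+z-\Pi z,\qquad t_k:=\frac{k^2}{400\kappa},\qquad K:=\lceil57\sqrt\kappa\,\rceil .$$

**ALGORITHM 2** *Let $S_K(z,b):=(b-G(z))/t_K$. For $k=K,\dots,1$, let $S_{k-1}(z,b)$ be the result of performing twice the update*

$$z\leftarrow S_k\big(z,\ b+(t_k-t_{k-1})z\big).$$

*Choose $x^0\in X$, put $z^0:=x^0-F(x^0)/L$, and iterate*

$$z^{i+1}:=S_0(z^i,0),\qquad x^{i+1}:=\Pi z^{i+1}.$$

**THEOREM 4** *Let $F$ be a continuous uniform P-function that is Lipschitz continuous on $X\ni x^*$. Each iteration of Algorithm 2 uses $2^K$ evaluations, and*

$$\|G(z^{i+1})\|\le\tfrac14\|G(z^i)\|,\qquad\|x^i-x^*\|\le64\kappa\,4^{-i}\|x^0-x^*\|.$$

**Proof:** The map $G$ has Lipschitz constant 2 and vanishes at $z^*:=x^*-F(x^*)/L$, where $\Pi z^*=x^*$. We claim that it satisfies (1) with modulus $\nu:=1/(16\kappa)$.

Let $u:=z-z'$, $p:=\Pi z-\Pi z'$ and $v:=G(z)-G(z')$. Each $p_j$ lies between $0$ and $u_j$.

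- If $\|p\|\ge\|u\|/4$, the index $j$ given by (1) for the pair $\Pi z,\Pi z'$ satisfies $u_jv_j\ge\|p\|^2/\kappa\ge\nu\|u\|^2$.
- Otherwise choose $j$ with $|u_j|=\|u\|$. Then $u_jv_j\ge\|u\|(\|u\|-2\|p\|)\ge\|u\|^2/2$.

This proves the claim. Write $G_k(z):=G(z)+t_kz$. For the same $j$ and $k\ge1$,

$$\|G_k(z)-G_k(z')\|\ge|v_j|+t_k|u_j|\ge2\sqrt{\nu t_k}\,\|u\|\ge5(t_k-t_{k-1})\|u\|.\tag{11}$$

We show by downward induction on $k$ that

$$\|G_k(S_k(z,b))-b\|\le\tfrac14\|G_k(z)-b\|\qquad\forall\,z,b.\tag{12}$$

For $z'=S_K(z,b)$ we have $G_K(z')-b=G(z')-G(z)$ and $z-z'=(G_K(z)-b)/t_K$. Since $t_K\ge8$, (12) holds for $k=K$.

Assume (12) for some $k\ge1$, and put

$$\delta:=t_k-t_{k-1},\quad b':=b+\delta z,\quad z':=S_k(z,b'),\quad\rho:=\|G_{k-1}(z)-b\|=\|G_k(z)-b'\|.$$

Then $\|G_k(z')-b'\|\le\rho/4$, so $\|G_k(z')-G_k(z)\|\le5\rho/4$. By (11), $\delta\|z'-z\|\le\rho/4$. Hence

$$\|G_{k-1}(z')-b\|=\|G_k(z')-b'-\delta(z'-z)\|\le\rho/2.$$

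Two such updates give (12) for $k-1$.

The case $k=0$, $b=0$ of (12) is the first inequality of the theorem. The second follows from

$$\|x^i-x^*\|\le\|z^i-z^*\|\le16\kappa\|G(z^i)\|\quad(i\ge1),\qquad\|G(z^0)\|\le4\|x^0-x^*\|.$$

Finally, $S_K$ uses one evaluation, and each lower level doubles the count. □

By Theorem 1 and (4), $M_\alpha(x^i)\le M_\alpha(x^0)/4$ as soon as $4^i\ge128\sqrt{\alpha n}\,\kappa^3$. Restarting at that point turns Algorithm 2 into a Q-linearly convergent descent method for the implicit Lagrangian as well.

## 3. Optimality of the Rates

A *deterministic method* is any rule that chooses each point $y^N\in\Re^n$ from the values $F(y^1),\dots,F(y^{N-1})$. It may know all constants of the problem class and perform unlimited computation. We count the approximations it reports as evaluation points; with one report per evaluation, this at most doubles $N$.

The first lemma shows that approximate componentwise monotonicity becomes the uniform P-property after a generic rotation.

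Fix an orthogonal matrix $U$ all of whose square minors are nonzero. Such a matrix exists. Indeed, each minor is real analytic on the connected manifold $SO(n)$ and is nonzero at some signed permutation matrix in $SO(n)$, so it vanishes only on a null set. If $u\ne0$ has $a$ nonzero components, then $Uu$ has at most $a-1$ zero components.

**LEMMA 2** *There is $c=c(n)\in(0,1/2]$ with the following property. If $u,v,e\in\Re^n$ satisfy*

$$u_jv_j\ge-c\|u\|\|v\|\quad\forall\,j,\qquad\|e\|\le c\|u\|,\tag{13}$$

*then*

$$\max_i\,(Uu)_i\big(U(u+v+e)\big)_i\ge c\|Uu\|^2 .$$

**Proof:** Suppose there are counterexamples $(u^k,v^k,e^k)$ with constants $c_k\to0$. Normalize so that $\|u^k\|=1$. Write $v^k=\lambda_k\hat v^k$ with $\lambda_k\ge0$ and $\|\hat v^k\|=1$, taking $\hat v^k=u^k$ if $v^k=0$. Along a subsequence, $u^k\to u$ and $\hat v^k\to\hat v$, where $u_j\hat v_j\ge0$ for all $j$.

We claim that $(Uu)_i(U\hat v)_i>0$ for some $i$. These products sum to $\langle u,\hat v\rangle\ge0$. If none is positive, they all vanish, and $u$ and $\hat v$ have disjoint supports. But then $Uu$ and $U\hat v$ have at most $n-2$ zero components between them, a contradiction.

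For this $i$ and large $k$ we have $(Uu^k)_i(Uv^k)_i\ge0$, while

$$(Uu^k)_i\big(U(u^k+e^k)\big)_i\to(Uu)_i^2>0.$$

This contradicts the choice of the sequence. □

Put $\eta:=c/10$. We call a family $\gamma=(\gamma_1,\dots,\gamma_n)$ *admissible* if each $\gamma_j:\Re^{n-j}\to[0,\eta^{n+1}]$ has Lipschitz constant $\eta$; here $\gamma_n$ is a number. The functions

$$\sigma_j(z):=z_j-\gamma_j(z_{>j}),\qquad j=1,\dots,n,$$

have Lipschitz constant $1+\eta$. They have a unique common zero $\zeta$, and $\|\zeta\|\le\eta^{n+1}$.

For a width $w\in(0,1/2]$, define

$$a_j:=\operatorname{sign}(\sigma_j)\min\{1,(|\sigma_j|/w-1)_+\},\qquad\pi_0:=1,\qquad\pi_j:=\prod_{i\le j}(1-|a_i|),$$

and

$$\Phi_j:=\eta^j\pi_{j-1}a_j-\pi_n\zeta_j,\qquad\chi(z):=\min\{1,(2-2\|z\|)_+\},\qquad H:=\chi\Phi .$$

If $|\sigma_j(z)|\ge2w$, then $\pi_j(z)=0$. In that case $H(z)$ is determined by $z$, the values $\sigma_1(z),\dots,\sigma_{j-1}(z)$ and the sign of $\sigma_j(z)$.

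**LEMMA 3** *For every admissible $\gamma$ the following statements hold.*

1. *$\|H\|\le\eta$ everywhere, $H(z)=0$ if $\|z\|\ge1$, and $H(z)=-\zeta$ if $\|z-\zeta\|\le w/2$.*
2. *For $u:=z-z'$ one can write $H(z)-H(z')=v+e$, where $u_jv_j\ge-c\|u\|\|v\|$ for all $j$ and $\|e\|\le2\eta\|u\|$.*
3. *$\|H(z)-H(z')\|\le\min\{1,\|z-z'\|/w\}$.*

**Proof:** We have $|\Phi_j|\le\eta(\pi_{j-1}-\pi_j+\pi_n)\le\eta$. If $\|z-\zeta\|\le w/2$, then all $a_j(z)$ vanish and $\chi(z)=1$. This proves the first assertion.

Let primes denote values at $z'$, and put $g_j:=\eta^j\pi'_{j-1}(a_j-a_j')$. From

$$|\pi_j-\pi_j'|\le|\pi_{j-1}-\pi'_{j-1}|+\pi'_{j-1}|a_j-a_j'|$$

we obtain

$$|\pi_j-\pi_j'|\le\sum_{i\le j}\eta^{-i}|g_i|\le2\eta^{-j}\|g\|.$$

Since

$$\Phi_j-\Phi_j'=g_j+\eta^ja_j(\pi_{j-1}-\pi'_{j-1})-(\pi_n-\pi_n')\zeta_j,$$

it follows that $\|\Phi-\Phi'-g\|\le4\eta\|g\|$.

Now $a_j$ is a nondecreasing function of $\sigma_j$, and $|u_j-(\sigma_j-\sigma_j')|\le\eta\|u\|$. Hence $u_jg_j\ge-\eta\|u\|\|g\|$, and

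$$u_j(\Phi_j-\Phi_j')\ge-5\eta\|u\|\|g\|\ge-10\eta\|u\|\|\Phi-\Phi'\|.$$

The second assertion thus holds with $v:=\chi(\Phi-\Phi')$ and $e:=(\chi-\chi')\Phi'$. The third follows from these estimates and $\|g\|\le\eta(1+\eta)\|u\|/w$. □

We next show that $\zeta$ is hard to approach. For a positive integer $m$, let

$$w(m):=16^{-nm},\qquad q(m):=\big\lfloor(m/2^{n+1})^n\big\rfloor .$$

**LEMMA 4** *There is $m_*=m_*(n)$ such that the following holds for $m\ge m_*$ and $w=w(m)$. For every deterministic rule that evaluates $H$ at $q(m)$ points, there is an admissible $\gamma$ for which all these points satisfy $\|z-\zeta\|\ge w$.*

**Proof:** Write

$$q:=q(m),\qquad\lambda:=4^{-m},\qquad\ell_j:=\lambda^{2(n-j)},\qquad h_j:=\lambda\ell_j,$$

so that $w=\ell_0$ and $\ell_{j-1}=\lambda h_j$. For large $m$ we have $q\ge1$, $n\lambda\le\eta^{n+1}$ and $(4/3)^m\ge4+8q$. The last inequality gives

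$$d_j:=3^{-m}h_j/2\ge2w+4q\ell_{j-1},\qquad j=1,\dots,n.\tag{14}$$

The *nodes of level $j$* are the points of the grid $\ell_j\mathbb Z^{n-j}$; level $n$ has a single node. We take $\gamma_j$ to be the multilinear interpolant of node values in $[0,h_j]$. Its partial derivatives are bounded by $\lambda$, so every choice of node values is admissible.

The node values are chosen adversarially. Each node carries an interval of permitted values, initially $[0,h_j]$. A query $z$ is processed at levels $j=1,2,\dots$ as follows. Here "the vertices" are those of a grid cell of level $j$ containing $z_{>j}$.

- *Case 1: $\sigma_j(z)\ge2w$ for all permitted values, or $\sigma_j(z)\le-2w$ for all permitted values.* Stop.
- *Case 2: Case 1 does not apply, and no vertex has been fixed or has been cut $m$ times.* The permitted values of $\gamma_j(z_{>j})$ form an interval of length at least $3^{1-m}h_j$. If $z_j$ is at least its midpoint, replace the interval of each vertex by its lowest third. Otherwise use the highest third. Call this a *cut*, and stop. From now on $\sigma_j(z)$ has a fixed sign and absolute value at least $d_j$.
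- *Case 3: otherwise.* Fix each vertex at one of its permitted values. This determines $\sigma_j(z)$, and the query *passes* level $j$.

If the query stops at some level, then $H(z)$ is the same for all permitted values, and we return it. Since $|\sigma_j(z)|\ge2w$ and $\sigma_j(\zeta)=0$, we also have $\|z-\zeta\|\ge w$. It remains to show that no query passes level $n$.

Call a node *exhausted* if it has been cut $m$ times. Up to a given moment, let $A_j$ be the number of cuts at level $j$, and $E_j$ the number of exhausted nodes of that level. A cut involves at most $2^n$ nodes, so

$$A_1\le q,\qquad E_j\le2^nA_j/m.$$

A cell treated in Case 3 has a vertex that is exhausted or was fixed earlier. By induction on $t$, all points of a cell so treated during the $t$-th query are within $t\ell_j$ of an exhausted node. Thus every query passing level $j$ has $z_{>j}$ within $q\ell_j$ of an exhausted node of that level.

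Suppose that two queries $z,z'$ are associated in this way with the same node, and that the earlier one, $z$, caused a cut at level $j+1$. The function $\sigma_{j+1}$ depends only on the last $n-j$ variables, so

$$|\sigma_{j+1}(z)-\sigma_{j+1}(z')|\le4q\ell_j$$

for all permitted values. By (14), Case 1 applies to $z'$ at level $j+1$. Hence $A_{j+1}\le E_j$, and therefore

$$E_n\le q(2^n/m)^n<1.$$

The node of level $n$ is never exhausted, so no query passes that level. Any final choice of permitted values has the required property. □

We now repeat this construction on a decreasing sequence of scales. The modulus in (1) will not depend on the widths used.

**THEOREM 5** *Fix $n$ and a deterministic method. In each of the following cases there is a continuous map $F$ that satisfies (1) with $\mu=c(n)$, has $x^*\in(0,2)^n$, and has the stated properties.*

1. *For any $\kappa\ge\kappa_0(n)$: the map $F$ has Lipschitz constant $\kappa\mu$ on $\Re^n$ and, with $C=C(n)$,*
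$$\|y^N-x^*\|\ge\frac1{n^2\kappa}\exp\Big(-\frac{CN}{\log^{n-1}\kappa}\Big)\qquad\forall\,N\ge1.$$
2. *For any $\theta\in(0,1)$: the map $F$ satisfies (3) on $[0,2]^n$ with $L=5n$ and, with $C=C(n,\theta)$,*
$$\|y^N-x^*\|\ge\exp(-CN^{1/n})\qquad\forall\,N\ge1.$$
3. *For $n\ge2$ and any continuous, concave, nondecreasing $\omega$ with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$: the map $F$ has modulus of continuity at most $2nt+n\omega(t)$, and*
$$\liminf_{N\to\infty}\|y^N-x^*\|^{1/N}\ge1.$$

**Proof:** Take $\rho_0\in(0,1/(4n)]$ and integers $m_k\ge m_*$, to be specified at the end. Put $w_k:=w(m_k)$ and $\rho_{k+1}:=\rho_kw_k/4$. Given maps $H^k$ as above, with widths $w_k$ and points $\zeta^k$, define

$$p^0:=0,\qquad p^{k+1}:=p^k+\rho_k\zeta^k,\qquad T^k(z):=\rho_kH^k\big((z-p^k)/\rho_k\big),$$

$$T(z):=z+\sum_{k\ge0}T^k(z),\qquad F(x):=U\,T\big(U^\top(x-\mathbf 1)\big).$$

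Let $D_k$ be the closed ball of radius $\rho_k$ about $p^k$. For $k\ge1$ let $V_k$ be the concentric closed ball of radius $2\rho_k$, and let $V_0:=\Re^n$. Then

$$V_{k+1}\subset D_k\subset V_k.$$

By Lemma 3, $T^k$ vanishes outside $D_k$ and equals $-\rho_k\zeta^k$ on $V_{k+1}$. Hence $T$ vanishes at $z^*:=\lim p^k$. The point $x^*:=\mathbf 1+Uz^*$ lies in $(0,2)^n$ and solves NCP($F$).

*The uniform P-property.* Let $u:=z-z'\ne0$, and let $k$ be the largest index with $z,z'\in V_k$. The terms $T^i$ with $i<k$ take equal values at the two points.

The terms with $i>k$ vanish at both points unless one of the points lies in $D_{k+1}$. In that event the other lies outside $V_{k+1}$, so $\|u\|\ge\rho_{k+1}$. These terms then contribute at most

$$2\eta\sum_{i>k}\rho_i\le3\eta\rho_{k+1}\le3\eta\|u\|$$

to $T(z)-T(z')$.

Applying Lemma 3 to $T^k$, we obtain $T(z)-T(z')=u+v+e$, where (13) holds. By Lemma 2, $F$ satisfies (1) with $\mu=c$.

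*The modulus of continuity.* The same decomposition gives

$$\|T(z)-T(z')\|\le2\|u\|+\min\{\rho_k,\|u\|/w_k\}.$$

Since $U$ and $U^\top$ increase the maximum norm by a factor of at most $\sqrt n$,

$$\|F(x)-F(x')\|\le2nt+n\sup_k\min\{\rho_k,t/w_k\},\qquad t:=\|x-x'\|.\tag{15}$$

*The choice of the maps $H^k$.* Divide the evaluations into consecutive phases $k=0,1,\dots$ of lengths $q(m_k)$. At the start of phase $k$, the maps $H^0,\dots,H^{k-1}$ are already fixed. During the phase we answer using the partial sum $z+\sum_{i\le k}T^i(z)$. The method then acts as a deterministic rule for evaluating $H^k$, and we choose $H^k$ by Lemma 4.

Every point $z=U^\top(y^N-\mathbf 1)$ of this phase satisfies

$$\|z-p^{k+1}\|\ge\rho_kw_k=4\rho_{k+1}.$$

All later terms vanish there, so the answers are true values of $F$. Since $z^*\in D_{k+1}$,

$$\|y^N-x^*\|\ge\rho_{k+1}/n\qquad\text{for $N$ in phase $k$}.\tag{16}$$

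It remains to choose the parameters.

*Case 1.* Let $\rho_0:=1/(4n)$ and $m_k\equiv m$, where $m$ is the largest integer with $3n/w(m)\le c\kappa$. For large $\kappa$ we have $m\ge m_*$ and $q(m)\ge C^{-1}\log^n\kappa$. By (15), $F$ has Lipschitz constant $c\kappa$.

To absorb the factor $4$ in $\rho_0$, decrease $m$ by one. This preserves all these properties for large $\kappa$, and gives $w(m)/4\ge4/\kappa$. Thus

$$\rho_{k+1}\ge n^{-1}\kappa^{-(k+1)}.$$

Since $k\le N/q(m)$ in phase $k$, (16) gives the first assertion.

In the other two cases we require

$$w_k\,\omega(\rho_k)\ge\rho_k\qquad\forall\,k.\tag{17}$$

This implies $\min\{\rho_k,t/w_k\}\le\omega(t)$, by concavity of $\omega$ if $t\le\rho_k$ and by monotonicity if $t\ge\rho_k$. By (15), $F$ then has modulus of continuity at most $2nt+n\omega(t)$.

We take $\rho_0$ so small that $m_0=m_*$ satisfies (17). Since $\omega(t)/t$ is nonincreasing, an integer that satisfies (17) in one phase does so in all later phases.

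*Case 2.* Take $\omega(t)=t^\theta$, and note that $2nt+nt^\theta\le5nt^\theta$ for $t\le2$. Let $m_k$ be the largest integer satisfying (17), that is, with $w(m_k)\ge\rho_k^{1-\theta}$. Then

$$m_k\ge C^{-1}\log(1/\rho_k),\qquad\rho_{k+1}\ge\rho_k^3.$$

For $N$ in a phase $k\ge1$, it follows that

$$N>q(m_{k-1})\ge C^{-1}\log^n(1/\rho_{k-1})\ge C^{-1}9^{-n}\log^n(1/\rho_{k+1}).$$

Now (16) gives the second assertion, after $C$ is enlarged to cover phase $0$.

*Case 3.* Let $m_0:=m_*$. Put $m_{k+1}:=m_k+1$ if (17) allows it, and $m_{k+1}:=m_k$ otherwise. Since $\rho_k\to0$ and $\omega(t)/t\to\infty$, we have $m_k\to\infty$. For $N$ in a phase $k\ge1$,

$$N>\sum_{i<k}q(m_i),\qquad\log\frac1{\rho_{k+1}}=\log\frac1{\rho_0}+\sum_{i\le k}(4nm_i+2)\le C\sum_{i<k}m_i.$$

As $n\ge2$, $q(m)/m\to\infty$. Hence $\log(1/\rho_{k+1})=o(N)$, and (16) gives the third assertion. □

## 4. Concluding Remarks

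Derivative-free descent for the implicit Lagrangian can be made linearly convergent when strong monotonicity is weakened to the uniform P-property and differentiability is dropped. For $n\ge2$, Lipschitz continuity is the weakest modulus of continuity under which a deterministic method can guarantee this. In fixed dimension, Algorithm 1 attains the best possible order for both the Lipschitz and the Hölder classes, without knowing which class contains $F$.

The bounds in Theorems 3 and 5 match only up to constants that depend on $n$, and the dimension-free cost in Theorem 4 is exponential in $\sqrt\kappa$. For large, smooth, strongly monotone problems, the method of [12] may therefore be much cheaper. We have not determined whether randomization helps, or whether nonsmooth Lipschitz uniform P-functions admit a cost per digit that is polynomial in both $n$ and $\kappa$.
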